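# A Short Proof of a Corrected Guarantee for Core Items Tracking with a Restoration Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Core items tracking asks for $k$ items that summarize a stream whose items are forgotten at random. The main theorem of Zhao et al. (ICDE 2020) states that their algorithm PDCIT+, given an oracle that restores discarded instances, is $(1/4-\epsilon)$-approximate for a sampled monotone submodular objective. We give a short, self-contained proof of a corrected version with a better constant, for the same oracle and objective. If each running instance keeps one spare set, which needs no further utility evaluations or restorations, the ratio is at least $1/3-\epsilon$. Some correction is necessary: without spare sets, the same proof gives $1/5-\epsilon$, and a coverage example shows that the constant $1/5$ is tight.**

## I. Introduction

A summary of a data stream should favor recent items without abruptly losing older ones. In the *probabilistic-decaying stream* model of Zhao, Wang, Tao, Zhang and Lui [1], each item takes part in the analysis with a probability that falls with its age. The *core items tracking* (CIT) problem is to maintain at most $k$ items of large expected utility. The expectation is replaced by an average over $n$ samples.

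Their algorithm PDCIT+ runs an insertion-only algorithm for a few future times and discards instances whose neighbors have similar values. An oracle restores a discarded instance when it is needed again. The main result, [1, Theorem 5], states a $(1/4-\epsilon)$ approximation ratio. It rests on a guarantee for the insertion-only algorithm, a monotonicity lemma, a comparison of three nested streams, and a classification of consecutive instances. The proofs are deferred to an extended version, which we have not seen.

The **difficulty** is that a restored instance has better input than its successor, yet may hold a solution of half the value. Because of this, the theorem as printed is false for small $\epsilon$. The remedy is to remember the solution that justified discarding the instance. The analysis then needs one inequality, applied twice, and a look at a single pruning step.

Our contributions are as follows. All of them assume the restoration oracle of [1], and the guarantees refer to the sampled objective.

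- We prove that PDCIT+ with one spare set per instance has ratio at least $(1-\epsilon)/(3+\epsilon)\ge 1/3-\epsilon$. The instances and the pruning decisions are unchanged. The proof uses only submodularity and the definition of the algorithm. (Sections III–IV)
- We deduce that the unmodified PDCIT+ has ratio at least $1/5-\epsilon$, and at least the printed $1/4-\epsilon$ when $\epsilon\ge 1/13$. (Section V-A)
- We show that the unmodified PDCIT+ can have ratio as low as $k/(5k-4)$, for every $\epsilon$ and every even $k\geq 4$. The printed theorem therefore fails for $\epsilon<1/20$. (Section V-B)

We claim nothing about the oracle-free heuristic in [1, Alg. 4].

## II. Preliminaries

### A. Notations

**Data Stream.** Item $e$ arrives at an integer time $t_e$, and $\mathcal D_t$ is the set of items that have arrived by time $t$. Repeated occurrences count as distinct items.

**Utility Function.** The utility $f$ is normalized, monotone and submodular. We fix a budget $k\ge1$ and a parameter $0<\epsilon<1$.

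**Deadlines.** On arrival, $e$ receives $n$ sampled lifetimes $l_e^{(i)}\ge1$. Its $i$-th *deadline* $d_i(e)=t_e+l_e^{(i)}-1$ is the last time at which it is active in sample $i$. In [1], the lifetimes are geometric with an item-specific survival probability $p_e$. Our guarantees hold for arbitrary lifetimes.

### B. Core Items Tracking on Sampled Streams

For a time $x$, define

$$F_x(S)=\frac1n\sum_{i=1}^n f\big(\{e\in S: d_i(e)\ge x\}\big).$$

On subsets of $\mathcal D_t$, the function $F_t$ is the sampled objective $F$ of [1]. The benchmark at time $t$ is

$$\mathrm{OPT}_t=\max\{F_t(O): O\subseteq\mathcal D_t,\ |O|\le k\}.$$

Each $F_x$ is normalized, monotone and submodular, and hence subadditive. For $x\le y$, the definition gives

$$F_x(S)\ge F_y(S),\quad\text{with equality if no item of $S$ has a deadline in }[x,y).\tag{1}$$

## III. The Basic Streaming Algorithm

The building block PNDCIT [1, Alg. 1] is a version of SieveStreaming [2]. It runs on a normalized monotone submodular function $G$. Let $\mu$ be the largest singleton value seen so far, including the current item. For each integer power $\theta$ of $1+\epsilon$ in $[\mu/2k,\mu]$, it stores a set $C_\theta$, which is empty when $\theta$ enters this range. An arriving item joins $C_\theta$ if $|C_\theta|<k$ and its marginal gain is at least $\theta$. The output is the best stored set, or $\emptyset$ if there is none.

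We need one fact about it, a form of [3, Lemma 4.1].

**Lemma 1.** *If the current output of PNDCIT has value $g$, then every set $T$ of processed items satisfies*

$$G(T)\le\Big(1+(1+\epsilon)\frac{|T|}{k}\Big)g.$$

*Proof.* Assume $\mu>0$, since otherwise $G(T)=0$. Imagine maintaining $C_\theta$ from the start for every power $\theta$. A threshold accepts nothing while it exceeds $\mu$. So for $\theta\ge\mu/2k$ the imagined set is either the stored one or empty, and $G(C_\theta)\le g$. The largest power not exceeding $\mu$ has a nonempty set, so $g>\mu/2$.

Take the power $\theta\in(g/k,(1+\epsilon)g/k]$. Then $\theta|C_\theta|\le G(C_\theta)\le g<k\theta$, so $C_\theta$ never filled up. Every item of $T\setminus C_\theta$ was therefore rejected for a gain below $\theta$. By monotonicity and submodularity, $G(T)\le G(C_\theta\cup T)\le g+|T|\theta$. ∎

## IV. The Faster Streaming Algorithm

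### A. Basic Idea

PDCIT+ keeps a set $X$ of *live indices*. We label them by absolute time, which removes the shifting step of [1]. Each $x\in X$ has a PNDCIT instance $\mathcal A_x$ running on $F_x$, with output $S_x$ and value $g(x)=F_x(S_x)$. Every deadline of an arriving item is made live. When two live indices $a<b$ have $g(b)\ge(1-\epsilon)g(a)$, the indices strictly between them are deleted. We call this step the *cut* $(a,b)$.

**Restoration Oracle.** When an index $r$ is inserted, the oracle supplies the state that PNDCIT on $F_r$ reaches after all items preceding the current one, in arrival order. This is the oracle of [1, Alg. 3, Line 14], realized in [1, Section VI-E] by replaying stored data.

**Spare Sets.** Our only addition is a pair $(W_x,w_x)$ for each live index, called its *spare*. A cut $(a,b)$ saves the current output of $\mathcal A_b$ and its value as the spare of $b$. A new index copies the spare of its successor.

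One could instead restore index $t$ at every query. That amounts to recomputing from history, which is what pruning is meant to avoid. Spares require no additional access to history.

### B. Updating the Index Set

Without its three starred lines, Alg. 1 is PDCIT+ [1, Alg. 3]. The distinct deadlines of an item are the right ends of its "segments" in [1], taken in increasing order.

**Alg. 1: PDCIT+ with spare sets**

```
 1  X ← ∅
 2  for t = 1, 2, ... do
 3    foreach item e arriving at t, with distinct deadlines r_1 < ... < r_q do
 4      for j = 1, ..., q do                    // handle r_j; let r_0 = t − 1
 5        if r_j ∉ X then
 6          insert r_j into X and restore A_{r_j} by the oracle
 7*         give r_j the spare of its successor in X, or (∅, 0) if none
 8        feed e to A_x for every x ∈ X with r_{j−1} < x ≤ r_j
 9        foreach a ∈ X in increasing order, skipping deleted indices do
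10          if some b > a in X has g(b) ≥ (1 − ε) g(a) then
11            take the largest such b; delete X ∩ (a, b)    // the cut (a, b)
12*           (W_b, w_b) ← (S_b, g(b))
13    s ← min X;  R_t ← S_s                     // the answer at time t
14*   if w_s > g(s) then R_t ← W_s
15    X ← X \ {t}
```

An item with no deadline $\ge x$ has zero gain under $F_x$, so skipping it does not affect $\mathcal A_x$. Thus, at a query, every live instance has in effect processed all of $\mathcal D_t$.

The largest index is never cut. Hence an index inserted without a successor needs only a fresh instance, as in [1]. For the same reason, if $X$ is empty at a query, then $\mathrm{OPT}_t=0$ and we return $\emptyset$.

Finally, Lines 7 and 12 maintain $|W_x|\le k$ and $F_x(W_x)\ge w_x$, by (1). Since $s\ge t$, it follows that

$$F_t(R_t)\ge\max\{w_s,g(s)\}.\tag{2}$$

### C. Theoretical Analysis

**Theorem 1.** *Given the restoration oracle, for all lifetimes and at every time $t$, PDCIT+ with spare sets returns at most $k$ items with*

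$$F_t(R_t)\ \ge\ \frac{1-\epsilon}{3+\epsilon}\,\mathrm{OPT}_t\ \ge\ \Big(\frac13-\epsilon\Big)\mathrm{OPT}_t.$$

*Proof.* Fix $t$. During the run up to this query, call the least live index $\ge t$ the *head*. The final head is $s$. Consider the last cut $(a,b)$ with $a<t\le b$. Let $g^*$ be the value of $g(a)$ at that moment, and call the items that $\mathcal A_a$ had then processed *old*. If there is no such cut, argue from the start of the run, with no old items and with the terms involving $a$ omitted.

Right after the cut, the head is $b$ and $w_b\ge(1-\epsilon)g^*$. A later cut cannot delete the head or overwrite its spare: its left end would be below $t$ and its right end at least $t$. So the head changes only when a smaller head is inserted, and that head copies the spare. Consequently,

$$w_s\ge(1-\epsilon)g^*,$$

and every deadline $\ge t$ handled after the cut is at least $s$. If a deadline $\ge t>a$ was handled before the cut, its item had already been processed by $\mathcal A_a$ and is old. Hence *only old items can have a deadline in $[t,s)$.*

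Split an optimal set into its old items $O_1$ and the rest $O_2$. Apply subadditivity, then (1), and then Lemma 1 to $\mathcal A_a$ at the cut and to $\mathcal A_s$ at the query:

$$
\begin{aligned}
\mathrm{OPT}_t&\le F_t(O_1)+F_t(O_2)\le F_a(O_1)+F_s(O_2)\\
&\le\Big(1+(1+\epsilon)\frac{|O_1|}{k}\Big)\frac{w_s}{1-\epsilon}
+\Big(1+(1+\epsilon)\frac{|O_2|}{k}\Big)g(s).
\end{aligned}\tag{3}
$$

The two parentheses sum to at most $3+\epsilon$, so (2) completes the proof. ∎

Spares never influence Lines 5–6 and 8–11. They cost one set and one number per live index, and no utility evaluations. For completeness, we also bound the total cost. Let $\Phi$ be the ratio of the largest to the smallest positive singleton value of $f$.

**Theorem 2.** *Exclude the oracle's storage and the work of bringing newly inserted instances up to date, including on the current item. With or without spares, Alg. 1 then uses $O(n\epsilon^{-2}\log(2k)\log(2nk\Phi))$ evaluations of $f$ per item and $O(nk\epsilon^{-2}\log(2k)\log(2nk\Phi))$ space.*

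*Proof.* After a pass through Lines 9–11, any three consecutive live indices $x<y<z$ satisfy $g(z)<(1-\epsilon)g(x)$. Any two positive values of $g$ differ by a factor of at most $nk\Phi$. Thus $|X|=O(\epsilon^{-1}\log(2nk\Phi))$. Each instance stores $O(\epsilon^{-1}\log 2k)$ sets of at most $k$ items. Each item carries $n$ deadlines, and each marginal gain costs $O(n)$ evaluations. ∎

**Remark.** These are the bounds of [1, Theorem 6] when $k\ge2$ and $n\Phi$ is polynomial in $k$. Some dependence on $\Phi$ is needed for this algorithm. Let $f$ be additive and $\epsilon\le1/2$, and let items $j=1,2,\dots$ arrive in this order at time 1, with value $4^{-j}$ and deadline $j$. Then $4^{-j}\le g(j)\le\frac43 4^{-j}$, so no index is cut.

## V. PDCIT+ Without Spare Sets

### A. The Guarantee That Remains

**Theorem 3.** *Given the restoration oracle, for all lifetimes and at every time $t$, the unmodified PDCIT+ returns a set with*

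$$F_t(S_s)\ge\frac{1-\epsilon}{5+3\epsilon+\epsilon^2}\,\mathrm{OPT}_t.$$

*This ratio is at least $1/5-\epsilon$, and it is at least $1/4-\epsilon$ when $\epsilon\ge1/13$.*

*Proof.* Keep the spares for the analysis only. Lemma 1 gives $w_s\le F_s(W_s)\le(2+\epsilon)g(s)$. After this substitution, the right side of (3) is largest when $|O_1|=k$ and $|O_2|=0$. Therefore

$$\mathrm{OPT}_t\le\Big(\frac{(2+\epsilon)^2}{1-\epsilon}+1\Big)g(s)=\frac{5+3\epsilon+\epsilon^2}{1-\epsilon}\,g(s),$$

and $g(s)\le F_t(S_s)$ by (1). The last two claims follow from $(\frac15-\epsilon)(5+3\epsilon+\epsilon^2)\le1-\epsilon$ and $(\frac14-\epsilon)(5+3\epsilon+\epsilon^2)\le\frac54-\frac{17}4\epsilon$. ∎

### B. A Tight Example

**Theorem 4.** *For every $0<\epsilon<1$, every $n$ and every even $k\ge4$, there are a coverage stream and lifetimes for which the unmodified PDCIT+, with the restoration oracle, returns a set of value $k$ at a time when $\mathrm{OPT}_t\ge5k-4$.*

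*Proof.* Items are finite sets, and $f$ is the size of their union. All $n$ deadlines of an item coincide. Let $Z=\{z_1,\dots,z_k\}$ and $N=9k/2+1$. The items in Table I arrive one per time step, so groups 1–6 occupy times $1,\dots,N$ and group 7 arrives at time $N+1$. Sets are disjoint except where the table says otherwise.

**Table I. The stream, in order of arrival**

| Group | Items | Deadline |
|---|---|---|
| 1 | $k$ pairs | $N$ |
| 2 | one set of size $2k$, with two points from each set of group 5 | $N$ |
| 3 | $k$ singletons | $N+2$ |
| 4 | $k/2$ pairs that partition $Z$ | $N+2$ |
| 5 | $k$ sets of size 4 | $N+1$ |
| 6 | the $k$ pairs $\{z_i,y_i\}$, with new points $y_i$ | $N+3$ |
| 7 | the set $Z$ | $N+2$ |

Consider time $N$. In $\mathcal A_N$, thresholds $\theta\le2$ are filled by group 1. Thresholds $2<\theta\le2k$ accept group 2, after which no item has gain above 2. So $g(N)=2k$. The instance $\mathcal A_{N+3}$ sees only group 6 and accepts all of it, so $g(N+3)=2k$. These two indices are the least and the largest, so both are live, and the cut $(N,N+3)$ occurs. Index $N$ then expires.

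At time $N+1$, the item $Z$ causes index $N+2$ to be restored, and this index answers the query. Its instance processes groups 3, 4, 6 and 7, in that order.

- Thresholds $\theta\le1$ are filled by group 3.
- Thresholds $1<\theta\le2$ accept group 4. Afterwards each item of group 6 has gain 1 and $Z$ has gain 0, so nothing else is accepted.
- Thresholds $2<\theta\le k$ accept only $Z$.

Every stored set has value $k$. However, $Z$ and any $k-1$ sets of group 5 are active at time $N+1$, and together they cover $5k-4$ points. ∎

Letting $k$ grow refutes the ratio $1/4-\epsilon$ for every $\epsilon<1/20$. For instance, $k=20$ and $\epsilon=0.04$ give $20/96<0.21$. The comparison in [1, Lemma 4] controls the instance at the right end of a cut. Here the answer comes from an instance restored inside the cut, which has half that value.

**Remark.** The failure does not depend on unlikely samples. Fix $k$ and $n$, let groups 1–6 arrive in order at time 1, and let $Z$ arrive at time $M^2$. Use geometric lifetimes with $p_e=1-M^{-j}$, where $j$ is as follows.

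| Items | groups 1, 2 | group 5 | $Z$ | groups 3, 4 | last item of group 6 | rest of group 6 |
|---|---|---|---|---|---|---|
| $j$ | 1 | 3 | 4 | 5 | 6 | 7 |

As $M\to\infty$, with probability tending to 1 every lifetime is within a factor $M^{1/3}$ of its $M^j$. The proof above then applies with three substitutions:

- The earliest deadline of all replaces $N$.
- The earliest deadline of $Z$ replaces $N+2$.
- The earliest deadline of the last item of group 6 replaces $N+3$. The cut reaches at least this far.

At time $M^2$, the answer has exact expected utility at most $k$, while the comparison set has expected utility $5k-4-o(1)$.

## VI. Related Work

**Streaming Submodular Optimization.** The threshold algorithm is due to Badanidiyuru et al. [2]. Epasto et al. [3] obtain $1/3-\epsilon$ on sliding windows, and their proof is the closest to ours. The size-sensitive bound of Lemma 1, and the split of an optimal set that exploits it, are their ideas. They choose a threshold from the optimum of each size, use monotonicity of the instances, and solve a two-variable min–max problem. Choosing the threshold from the algorithm's own value gives a linear bound directly, so in (3) the two estimates are simply added.

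**Smooth Histograms.** The pruning rule goes back to Braverman and Ostrovsky [4]. Chen, Nguyen and Zhang [5] obtain $1/4-\epsilon$ on sliding windows by examining the last relevant pruning step, as we do. They also note that remembering the best solution makes an algorithm monotone, and that without monotonicity the approximation factor is paid twice. Theorem 3 refines that argument by tracking set sizes. Krauthgamer and Reitblat [6] extend such histograms to subadditive functions. In these settings, new indices appear only at one end, so a gap left by a cut is never split.

**Time-Decaying Streams.** For a single lifetime per item, Zhao et al. [7] state the ratio $1/3-\epsilon$. There, a new instance is a copy of its successor, which is then fed the missing items. Exact restoration in [1] loses this inheritance, and spare sets bring it back. A later article [8] applies probabilistic decays to influencer tracking; we have not examined its proofs.

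## VII. Conclusion

Given the restoration oracle, the guarantee of PDCIT+ for the sampled objective follows from Lemma 1 and the last cut that covers the query time. As printed, the algorithm has worst-case ratio tending to $1/5$ as $\epsilon\to0$, rather than $1/4$. With one spare set per instance, it has ratio at least $1/3-\epsilon$. We do not settle whether the oracle can be removed at comparable cost.

## References

[1] J. Zhao, P. Wang, J. Tao, S. Zhang, and J. C. S. Lui, "Continuously tracking core items in data streams with probabilistic decays," in *IEEE ICDE*, 2020.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *SIGKDD*, 2014.

[3] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Submodular optimization over sliding windows," in *WWW*, 2017. Numbering follows arXiv:1610.09984.

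[4] V. Braverman and R. Ostrovsky, "Smooth histograms for sliding windows," in *FOCS*, 2007.

[5] J. Chen, H. L. Nguyen, and Q. Zhang, "Submodular maximization over sliding windows," arXiv:1611.00129, 2016.

[6] R. Krauthgamer and D. Reitblat, "Almost-smooth histograms and sliding-window graph algorithms," arXiv:1904.07957, 2019.

[7] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, and X. Zhang, "Submodular optimization over streams with inhomogeneous decays," in *AAAI*, 2019. arXiv:1811.05652.

[8] J. Zhao et al., "Tracking influencers in decaying social activity streams with theoretical guarantees," *IEEE/ACM Transactions on Networking*.
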